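# A short proof of the ergodicity of the Adaptive Metropolis algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Haario, Saksman and Tamminen proved that their Adaptive Metropolis (AM) algorithm, with regularization parameter $\varepsilon>0$, obeys the strong law of large numbers for bounded measurable functions when the target density is bounded and has bounded support. We give a short, self-contained proof under the same assumptions. Following an idea of Breiman, we show that applying the current Metropolis kernel to a function does not change the asymptotic behaviour of its time average. Repeated application contracts the function to its mean, and the theorem follows. The proof uses no mixingales, Poisson equation, coupling or martingale convergence theorem, and no quantitative estimate for Gaussian densities.

*Mathematics Subject Classification:* 65C05, 60J22, 60F15.
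*Keywords:* adaptive MCMC, ergodicity, Metropolis algorithm, strong law of large numbers

## 1 Introduction

The AM algorithm of [Haario *et al.* 2001] is a random walk Metropolis algorithm that estimates its proposal covariance from all the states visited so far. The resulting process is not Markovian, so the convergence of its time averages needs a separate proof. The original proof estimates conditional expectations many steps ahead and then applies a strong law for mixingales (see also [Atchadé and Rosenthal 2005]).

Later strong laws for adaptive algorithms rest on the Poisson equation ([Andrieu and Moulines 2006], [Saksman and Vihola 2010], [Fort *et al.* 2011]), on resolvents [Atchadé and Fort 2010], or on concentration of measure [Kontorovich and Brockwell 2014]. The coupling method of [Roberts and Rosenthal 2007] gives convergence in distribution and a weak law. The simplest earlier proof of the strong law that we know is the Poisson equation argument in [Laitinen and Vihola 2024].

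We give here a more elementary proof of the original theorem, which concerns bounded densities with bounded support and is restated as Theorem 1 below. Let $P_k$ be the Metropolis kernel that takes $X_{k-1}$ to $X_k$, and let $f$ be bounded with mean zero under the target. Since $P_k$ changes slowly, the averages

$$\frac1n\sum_{k=1}^n P_k^m f(X_{k-1}),\qquad m=0,1,2,\ldots,$$

almost surely have the same limit points for every $m$. For $m=0$ they are the averages we want to study. For large $m$ they are uniformly small, because each $P_k$ contracts functions of mean zero by a fixed factor.

Comparing the time averages of successive iterates is the device of [Breiman 1960], who used it for homogeneous Feller chains on compact spaces. Related martingale arguments occur in stochastic approximation [Borkar 2006]. Our two conditions on the kernels, and the use of a fixed number of their iterates, are modelled on [Roberts and Rosenthal 2007]. Checking such conditions by continuity and compactness also appears there and in [Chotard 2026]. Our contribution is the observation that Breiman's device survives the adaptation and gives the full strong law for the AM chain.

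Section 2 recalls the algorithm. In Section 3 we deduce Theorem 1 from an auxiliary result, which is proved in Section 4. Section 5 compares the argument with earlier ones. The proofs use only elementary analysis and measure theory, and no result from the papers cited.

## 2 Description of the algorithm

Let $S\subset\mathbb R^d$ be a bounded Borel set with Lebesgue measure $|S|$. The target distribution $\pi$ has a density $\pi(x)$ that vanishes outside $S$ and satisfies $\pi(x)\le M<\infty$. The algorithm uses only ratios of the density, so we may take it to be normalized. We write $\pi(u)=\int_S u(x)\pi(x)\,dx$.

Fix $s_d>0$, $\varepsilon>0$, an integer $t_0\ge1$ and a symmetric positive definite matrix $C_0$. The proposal covariance is $C_n=C_0$ for $n\le t_0$, and

$$C_n=s_d\,\frac{n}{n-1}\bigl(B_n-b_nb_n^T\bigr)+s_d\varepsilon I_d\qquad\text{for } n>t_0, \tag{1}$$

where $b_n=\frac1n\sum_{k=0}^{n-1}X_k$ and $B_n=\frac1n\sum_{k=0}^{n-1}X_kX_k^T$. The first term in (1) is $s_d$ times the empirical covariance of $X_0,\ldots,X_{n-1}$, so it is positive semidefinite.

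Let $N_C$ denote the centred Gaussian density with covariance $C$. The initial state $X_0$ has an arbitrary distribution on $S$. Given the history up to $X_{n-1}=x$, one draws a candidate $y$ from the density $N_{C_n}(y-x)$. A candidate outside $S$ is rejected. A candidate in $S$ is accepted with probability $\alpha(x,y)=\min(1,\pi(y)/\pi(x))$, read as $1$ if $\pi(x)=0$. Then $X_n=y$ on acceptance and $X_n=x$ on rejection.

Thus the conditional distribution of $X_n$ given the history is $M_{C_n}(X_{n-1};\cdot)$, where the transition probability $M_C$ acts on bounded measurable functions by

$$M_Cu(x)=u(x)+\int_S\bigl(u(y)-u(x)\bigr)\,\alpha(x,y)\,N_C(y-x)\,dy. \tag{2}$$

Besides $0\le\alpha\le1$, we need only the relations

$$\pi(x)\alpha(x,y)=\min(\pi(x),\pi(y)),\qquad \alpha(x,y)\ge \pi(y)/M\qquad(x,y\in S). \tag{3}$$

They do not depend on the convention chosen when $\pi(x)=\pi(y)=0$.

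## 3 Ergodicity of the AM chain

For a transition probability $P$ we write $Pu(x)=\int u(y)P(x;dy)$. The symbol $\|\cdot\|$ denotes both the supremum norm of a function and the corresponding operator norm, so that $\|P\|\le1$.

Let $(X_n)_{n\ge0}$ be a process on a measurable space, and put $\mathcal F_n=\sigma(X_0,\ldots,X_n)$. For $n\ge1$ let $P_n$ be a random transition probability such that, for each measurable set $A$, the value $P_n(x;A)$ is a jointly measurable function of $(X_0,\ldots,X_{n-1},x)$. We say that $(X_n)$ is *driven by* $(P_n)$ if the conditional distribution of $X_n$ given $\mathcal F_{n-1}$ is $P_n(X_{n-1};\cdot)$. By $P_n^m$ we mean the $m$th power of the single kernel $P_n$, with the history held fixed. The AM chain is driven by $P_n=M_{C_n}$.

**Theorem 1** (Haario, Saksman and Tamminen) *Let the target density be bounded and vanish outside the bounded Borel set $S$, and let $\varepsilon>0$. For every initial distribution on $S$ and every bounded measurable $f:S\to\mathbb R$, the AM chain satisfies*

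$$\lim_{n\to\infty}\frac{f(X_0)+\cdots+f(X_n)}{n+1}=\pi(f)\qquad\text{almost surely.}$$

We derive this from the following result, which is proved in the next section.

**Theorem 2** *Let $(X_n)$ be driven by $(P_n)$, and let $f$ be bounded and measurable. Suppose that on every path outside a null set*

*(i) $\sup_n\|P_n^mf\|\to0$ as $m\to\infty$;*

*(ii) $\|P_{n+1}-P_n\|\to0$ as $n\to\infty$.*

*Then $\frac1n\sum_{k=1}^{n}f(X_{k-1})\to0$ almost surely.*

**Proof of Theorem 1.** After subtracting a constant we may assume that $\pi(f)=0$. We fix a path and verify (i) and (ii) for $P_n=M_{C_n}$.

Since $S$ is bounded, the sequence $b_n$ is bounded and its increments $b_{n+1}-b_n=(X_n-b_n)/(n+1)$ tend to zero. The sequences $B_n$ and $n/(n-1)$ have the same two properties, which are preserved by sums and products. By (1), therefore, $C_n$ is bounded and $C_{n+1}-C_n\to0$. As $C_n\ge s_d\varepsilon I_d$ for $n>t_0$, all the $C_n$ lie in a compact set $K$ of positive definite matrices.

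The function $(C,z)\mapsto N_C(z)$ is continuous and positive on the compact set $K\times\{z:|z|\le\operatorname{diam}S\}$. Hence it has a minimum $a>0$ there and is uniformly continuous. It follows that

$$\inf_{x,y\in S}N_{C_n}(y-x)\ge a,\qquad \eta_n:=\sup_{x,y\in S}\bigl|N_{C_{n+1}}(y-x)-N_{C_n}(y-x)\bigr|\to0. \tag{4}$$

Formula (2) now gives $\|P_{n+1}-P_n\|\le2|S|\eta_n$, which proves (ii).

For (i) we use Doeblin's classical argument. Let $u$ be bounded and measurable with $\pi(u)=0$. By (2) and (3),

$$\pi(P_nu)=\int_S\int_S\bigl(u(y)-u(x)\bigr)\min(\pi(x),\pi(y))\,N_{C_n}(y-x)\,dy\,dx=0,$$

because the integrand changes sign when $x$ and $y$ are interchanged. Put $\delta=a/M>0$. By (3) and (4), the measure $P_n(x;\cdot)-\delta\pi$ is nonnegative, and its mass is $1-\delta$. Hence

$$|P_nu(x)|=\Bigl|\int_S u(y)\,\bigl(P_n(x;dy)-\delta\pi(dy)\bigr)\Bigr|\le(1-\delta)\|u\|.$$

Since $P_nu$ again has mean zero, we may iterate to obtain $\|P_n^mf\|\le(1-\delta)^m\|f\|$ for all $n,m\ge1$. This proves (i), and Theorem 2 applies. □

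As in the original paper, the convergence of the proposal covariance follows at once.

**Corollary 3** *Under the assumptions of Theorem 1, $C_n\to s_d\operatorname{Cov}(\pi)+s_d\varepsilon I_d$ almost surely.*

**Proof.** The entries of $b_n$ and $B_n$ are time averages of bounded functions on $S$. Apply Theorem 1 to them and use (1). □

**Remark 1** The proof of Theorem 1 uses only two facts about the rule (1): along each path the $C_n$ stay in a compact set of positive definite matrices, and $C_{n+1}-C_n\to0$. For the same targets, it therefore covers every measurable rule $C_n(X_0,\ldots,X_{n-1})$ with these two properties, however slowly the increments decay.

## 4 Proof of Theorem 2

For sequences of random variables we write $U_k\sim V_k$ if

$$\frac1n\sum_{k=1}^n(U_k-V_k)\to0\qquad\text{almost surely.}$$

This is an equivalence relation. We first recall a standard fact, with its classical proof. If $U_k$ is $\mathcal F_k$-measurable and $|U_k|\le c$ for a constant $c$, then

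$$U_k\sim\mathbf E(U_k\mid\mathcal F_{k-1}). \tag{5}$$

Indeed, the differences $U_k-\mathbf E(U_k\mid\mathcal F_{k-1})$ are orthogonal and bounded by $2c$, so their partial sums satisfy $\mathbf EZ_n^2\le4c^2n$. Thus $\sum_j(Z_{j^2}/j^2)^2$ has finite expectation, and $Z_{j^2}/j^2\to0$ almost surely. For $j^2\le n<(j+1)^2$ we have $|Z_n-Z_{j^2}|\le4cj$, and (5) follows.

The next proposition is the adaptive form of Breiman's argument.

**Proposition 4** *Let $(X_n)$ be driven by $(P_n)$, let $f$ be bounded and measurable, and suppose that (ii) holds outside a null set. Then for every fixed $m\ge0$,*

$$P_k^{m+1}f(X_{k-1})\;\sim\;P_k^mf(X_k)\;\sim\;P_{k+1}^mf(X_k)\;\sim\;P_k^mf(X_{k-1}). \tag{6}$$

**Proof.** All four sequences are bounded by $\|f\|$.

Integration against a kernel preserves joint measurability, so $P_k^mf(x)$ is a measurable function of $(X_0,\ldots,X_{k-1},x)$. Therefore $U_k=P_k^mf(X_k)$ is $\mathcal F_k$-measurable, and

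$$\mathbf E(U_k\mid\mathcal F_{k-1})=\int P_k^mf(y)\,P_k(X_{k-1};dy)=P_k^{m+1}f(X_{k-1}).$$

The first relation is thus an instance of (5).

For the second, replace the $m$ factors $P_k$ by $P_{k+1}$ one at a time. Every factor has norm at most one, so $\|P_{k+1}^m-P_k^m\|\le m\|P_{k+1}-P_k\|$. This tends to zero by (ii).

The third relation is a shift of the index: the two sums over $1\le k\le n$ differ by $P_{n+1}^mf(X_n)-P_1^mf(X_0)$, which is bounded. □

**Proof of Theorem 2.** By (6) and induction, $f(X_{k-1})\sim P_k^mf(X_{k-1})$ for every $m$. Outside a countable union of null sets we therefore have, for all $m$ at once,

$$\limsup_{n\to\infty}\Bigl|\frac1n\sum_{k=1}^nf(X_{k-1})\Bigr|=\limsup_{n\to\infty}\Bigl|\frac1n\sum_{k=1}^nP_k^mf(X_{k-1})\Bigr|\le\sup_k\|P_k^mf\|.$$

Let $m\to\infty$ and use (i). □

## 5 Comparison with earlier proofs

The proof in [Haario *et al.* 2001] compares many steps of the adaptive chain with those of a frozen chain. It balances the adaptation error against the mixing error over a horizon of logarithmic length, in order to obtain a rate good enough for the mixingale strong law. Here we condition only one step ahead, and no errors have to be balanced.

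The closest earlier proof is that of [Laitinen and Vihola 2024], which follows [Andrieu and Moulines 2006]. For $\pi(f)=0$ it constructs the solution $g_C=\sum_{m\ge0}M_C^mf$ of the Poisson equation and bounds $g_C-g_{C'}$. It then splits $\sum_k f(X_k)$ into a martingale, an adaptation term and a telescoping term. The table lists the steps needed for Theorem 1, with the numbering of their arXiv version.

| Step | Laitinen and Vihola | This paper |
|---|---|---|
| Uniform ergodicity of the $M_C$ | Lemma 14, proof referred to Haario *et al.* | The same Doeblin bound, proved in Section 3 |
| Dependence of $M_C$ on $C$ | Lipschitz bound (Lemma 14), referred to Haario *et al.*, who differentiate $N_C$ in $C$ | Uniform continuity on a compact set |
| Existence and boundedness of $g_C$ | Theorem 3 | Not needed |
| Perturbation bound for $g_C$ | Lemma 8, through a summable bound for differences of powers | Not needed; $\Vert P^m-Q^m\Vert\le m\Vert P-Q\Vert$ suffices |
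| Martingale term | Martingale convergence theorem and Kronecker's lemma (Lemma 5) | The second moment argument for (5) |

The three relations in (6) correspond to the three terms of their decomposition, and summing (6) over finitely many $m$ amounts to truncating the series for $g_C$. The shortcuts in the second and last rows could also be used in their proof. The structural simplification is in the third and fourth rows, and it comes from letting $n\to\infty$ before $m\to\infty$. No estimate then has to be summable in $m$, and mixing and adaptation are handled separately: Proposition 4 uses no ergodicity, and condition (i) enters only in the last line.

The Poisson equation remains useful for finer results, such as central limit theorems, which we do not address here.
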